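# The Balke–Pearl Bounds: A Short Proof from One Balance Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of [Balke and Pearl, 1994] is a pair of tight bounds on the average effect of a treatment in a trial with imperfect compliance. They were obtained by symbolic solution of a linear program in sixteen variables. This paper gives a short proof that can be checked by hand. We keep only four variables, which count the subjects who ignore their assignment. The data impose on them a range for each and a single equation, so the optimum can be written down directly. One formula attains all the extreme values, with no duality, matching theorem, elimination procedure or division into cases. We apply the reduction to (1) the bounds on treatment effects and treatment responses, and (2) the bounds on liability given in the same paper.

## 1 INTRODUCTION

A bound on a causal effect is *tight* if every model that fits the data obeys it and some model that fits the data attains it. [Balke and Pearl, 1994] gave tight bounds for a randomized trial in which assignment, treatment and response are binary and subjects may disobey their assignment. Their lower bound on the average effect is the largest of eight linear expressions in the data, and their upper bound is the smallest of eight others. We prove both validity and tightness, for every data distribution that the model can produce.

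Two subjects illustrate the argument. Carol takes a drug exactly when she is told to, while Dan takes it whatever he is told. Imagine that each appears in both arms of the trial, and add the two arms together. Carol is counted once with the drug and once without it, so each of her two responses is recorded exactly once. Dan's response to the drug is recorded twice, and his response without it is never recorded. All the uncertainty about the average effect therefore comes from subjects like Dan, whom we call *stayers*.

Splitting the data by compliance behavior, and making the stayers as numerous as possible, are ideas found in earlier work [Richardson and Robins, 2010, Kitagawa, 2021, Tian et al., 2026]. Our contribution is the short route from these ideas to the full theorem. We write both the constraints and the objective in terms of the stayers alone, after which nothing needs to be optimized over the other subjects.

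Section 2 fixes notation. Section 3 reduces the problem to four variables and solves it. Section 4 discusses earlier proofs and completes ours by expanding the solution into the published formulas. Section 5, which the main theorem does not need, derives the liability bounds.

## 2 NOTATION

The assignment $Z$, the treatment received $D$ and the response $Y$ take values in $\{0,1\}$. A bar denotes the other value, so $\bar z=1-z$. The data are $p_{yd.z}=P(Y=y,D=d\mid Z=z)$.

The model has an arbitrary latent variable $U$, independent of $Z$, with $p_{yd.z}=E[P(y|d,U)\,P(d|z,U)]$. If treatment $d$ is imposed on everyone, response $y$ has probability $P(y^*|\hat d^*)=E[P(y|d,U)]$.

Given $U$, draw four independent bits: $D_z$ from $P(d|z,U)$ for each $z$, and $Y_d$ from $P(y|d,U)$ for each $d$. Then $P(y^*|\hat d^*)=P(Y_d=y)$, and

$$P(D_z=d,\ Y_d=y)=p_{yd.z}\qquad\text{for all } y,d,z. \tag{1}$$

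Conversely, any distribution of $(D_0,D_1,Y_0,Y_1)$ satisfying Eq. (1) defines a model for the data, with $U$ equal to this quadruple, $D=D_Z$ and $Y=Y_D$. We call such a distribution a *fitting population*, and we assume that at least one exists. The quantity to be bounded is the average causal effect

$$\mathrm{ACE}=P(Y_1=1)-P(Y_0=1).$$

We write $p_{+d.z}=p_{0d.z}+p_{1d.z}$ and

$$s_{yd}=p_{yd.0}+p_{yd.1},\qquad m_{yd}=\min\{p_{yd.0},\,p_{yd.1}\},\qquad \delta_d=p_{+d.0}+p_{+d.1}-1.$$

Because each arm has total probability one,

$$\delta_0=-\delta_1,\qquad \delta_d=p_{+d.\bar z}-p_{+\bar d.z}\quad\text{for either } z. \tag{2}$$

## 3 BOUNDS FROM THE STAYERS

### 3.1 CONSTRAINTS

A subject is a *stayer* if $D_0=D_1$, a *complier* if $(D_0,D_1)=(0,1)$, and a *defier* if $(D_0,D_1)=(1,0)$. Our four variables, and their totals, are

$$x_{yd}=P(D_0=D_1=d,\ Y_d=y),\qquad t_d=x_{0d}+x_{1d}.$$

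Subtracting the stayers from Eq. (1) puts it in the equivalent form

$$P(\text{complier},\,Y_d=y)=p_{yd.d}-x_{yd},\qquad P(\text{defier},\,Y_d=y)=p_{yd.\bar d}-x_{yd}. \tag{3}$$

Arrange the compliers in a $2\times2$ table, with rows indexed by $Y_0$ and columns by $Y_1$, and do the same for the defiers. Eq. (3) prescribes the row and column sums of these two tables and nothing else.

A nonnegative table with prescribed sums exists exactly when the sums are nonnegative and the row and column sums have the same total. (Take each entry to be its row sum times its column sum divided by the total, or zero if the total is zero.) Here nonnegativity says that $x_{yd}\le m_{yd}$. Equality of totals says that $p_{+0.z}-t_0=p_{+1.\bar z}-t_1$, with $z=0$ for the compliers and $z=1$ for the defiers. By Eq. (2), these two equations are the same.

Hence *four numbers $x_{yd}$ come from a fitting population if and only if*

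$$0\le x_{yd}\le m_{yd}\quad\text{for all } y,d,\qquad\qquad t_1=t_0+\delta_1. \tag{4}$$

The total mass is automatically one, as we see by summing Eq. (1) over $y$ and $d$. Note also that a stayer's response to the treatment he never takes does not occur in Eq. (1), so it may be assigned freely.

### 3.2 OBJECTIVE

Adding the two expressions in Eq. (3) and the two kinds of stayers gives

$$P(Y_d=y)=s_{yd}-x_{yd}+P(D_0=D_1=\bar d,\ Y_d=y). \tag{5}$$

By Eq. (4), we have both $x_{yd}\le m_{yd}$ and $x_{yd}\le t_d=t_{\bar d}+\delta_d\le e_d$, where

$$e_d=m_{0\bar d}+m_{1\bar d}+\delta_d .$$

Every fitting population therefore satisfies

$$P(Y_d=y)\ \ge\ \ell_{yd},\qquad\text{where}\quad \ell_{yd}=s_{yd}-\min\{m_{yd},\,e_d\}. \tag{6}$$

### 3.3 OPTIMIZATION

Choose any response $y=y(d)$ for each treatment $d$. We attain Eq. (6) for both treatments at once by taking the stayer totals to be

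$$T_d=\min\{m_{0d}+m_{1d},\ e_d\}.$$

These totals balance, since $T_0+\delta_1=\min\{e_1,\ m_{01}+m_{11}\}=T_1$. They are nonnegative, since $T_d\ge t_d$ in any fitting population. Put as much of $T_d$ as possible in the chosen cell, and the rest in the other:

$$x_{yd}=\min\{m_{yd},\,T_d\}=\min\{m_{yd},\,e_d\},\qquad x_{\bar yd}=\max\{0,\ T_d-m_{yd}\}\le m_{\bar yd}. \tag{7}$$

Then Eq. (4) holds. Give the stayers at $\bar d$ the free response $Y_d=\bar y$. The last term of Eq. (5) vanishes, and $P(Y_d=y)=\ell_{yd}$ for both $d$.

The four choices of $(y(0),y(1))$ give the four corners of the rectangle

$$\ell_{10}\le P(Y_0=1)\le 1-\ell_{00},\qquad \ell_{11}\le P(Y_1=1)\le 1-\ell_{01}. \tag{8}$$

Mixtures of fitting populations also fit, so we have proved the following.

*The possible values of $(P(Y_0=1),P(Y_1=1))$ are exactly the points of the rectangle (8). In particular, the possible values of ACE are exactly those satisfying*

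$$\ell_{11}+\ell_{00}-1\ \le\ \mathrm{ACE}\ \le\ 1-\ell_{01}-\ell_{10}. \tag{9}$$

## 4 APPLICATION TO TREATMENT EFFECTS

[Robins, 1989] and [Manski, 1990] gave the bounds that result from omitting $e_d$ in Eq. (6). [Balke and Pearl, 1994] obtained the tight bounds by running the simplex algorithm symbolically, and [Dawid, 2003] noted that the two response probabilities vary independently. [Finkelstein and Shpitser, 2020] recover bounds from logical relations among counterfactuals, a method that does not by itself establish tightness. [Boushehrian et al., 2026] classify the vertices of the dual program for any finite response.

A complete elementary proof is given by [Richardson and Robins, 2024], who allow any finite number of arms. They glue the arms along the joint distribution of $(Y_0,Y_1)$ and perform two Fourier–Motzkin eliminations, each comparing sixteen pairs of inequalities. A table of sixteen differences then yields each eight-term bound. [Song et al., 2024] characterize the same joint distribution through Strassen's theorem, which takes the place of the first elimination. Section 3 never needs to describe that joint distribution, and so avoids the gluing and both eliminations.

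The closest work is that based on compliance types. [Richardson and Robins, 2010] describe the compatible counterfactual distributions and obtain the range of the proportion of defiers. [Kitagawa, 2021] splits the observed densities by type, as in Eq. (3), and uses their pointwise minimum, our $m_{yd}$. He treats general responses, and his solution distinguishes cases according to which overlap is binding. [Kédagni et al., 2024] bound the responses within each type at a given proportion of defiers. [Tian et al., 2026] bound the average effect at a given value of a correlation that governs the type proportions, and recover the Balke–Pearl bounds at the endpoint with the most stayers. In our proof, Eqs. (5) and (7) replace the bounds within types, the optimization over type proportions and the case distinction.

It remains to check that Eqs. (8) and (9) are the published formulas.

### 4.1 TREATMENT RESPONSES

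Writing out the two minima in $e_d$ and using Eq. (2),

$$e_d=\min_{v,z}\,\{p_{0\bar d.v}+p_{1\bar d.z}+\delta_d\}=\min_{v,z}\,\{p_{0\bar d.v}-p_{0\bar d.z}+p_{+d.\bar z}\}. \tag{10}$$

The terms with $v=z$ are at least $m_{yd}$, so they have no effect in Eq. (6). Keeping $v=\bar z$ gives

$$\ell_{yd}=\max_z\ \max\{\,p_{yd.z},\ \ p_{yd.z}+p_{0\bar d.z}-p_{0\bar d.\bar z}-p_{\bar yd.\bar z}\,\}. \tag{11}$$

With these values, Eq. (8) gives the four-term bounds of Balke and Pearl on $P(y_1^*|\hat d_0^*)$ and $P(y_1^*|\hat d_1^*)$, up to the identity $\sum_{y,d}p_{yd.z}=1$.

### 4.2 AVERAGE EFFECT

The lower limit in Eq. (9) is

$$s_{11}+s_{00}-1-\min\{\,m_{11}+m_{00},\ \ e_1+m_{00},\ \ m_{11}+e_0\,\}. \tag{12}$$

We have omitted the entry $e_1+e_0$, which is the sum of all four $m_{yd}$ and so is at least the first entry.

The first entry contributes the four terms $p_{11.z}+p_{00.v}-1$, for $z,v\in\{0,1\}$. By Eq. (10), the second entry is

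$$e_1+m_{00}=\min_{v,z}\,\{2p_{00.v}-p_{00.z}+p_{+1.\bar z}\}.$$

Again the terms with $v=z$ have no effect, being at least $m_{00}+m_{11}$. Those with $v=\bar z$ contribute

$$p_{11.z}+2p_{00.z}-1-p_{01.\bar z}-p_{00.\bar z}\ =\ p_{00.z}-p_{01.z}-p_{10.z}-p_{01.\bar z}-p_{00.\bar z}.$$

The third entry is obtained from the second by replacing every $p_{yd.z}$ with $p_{\bar y\bar d.z}$, which leaves $s_{11}+s_{00}$ and the first entry unchanged. The tight lower bound is therefore

$$\mathrm{ACE}\ \ge\ \max_{z\in\{0,1\}}\ \max\left\{\begin{array}{c}
p_{11.z}+p_{00.\bar z}-1\\
p_{11.z}-p_{11.\bar z}-p_{10.\bar z}-p_{01.z}-p_{10.z}\\
-p_{01.z}-p_{10.z}\\
p_{00.z}-p_{01.z}-p_{10.z}-p_{01.\bar z}-p_{00.\bar z}
\end{array}\right\}. \tag{13}$$

Exchanging the two values of $Y$ changes the sign of ACE and gives the tight upper bound

$$\mathrm{ACE}\ \le\ \min_{z\in\{0,1\}}\ \min\left\{\begin{array}{c}
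1-p_{01.z}-p_{10.\bar z}\\
-p_{01.z}+p_{01.\bar z}+p_{00.\bar z}+p_{11.z}+p_{00.z}\\
p_{11.z}+p_{00.z}\\
-p_{10.z}+p_{11.z}+p_{00.z}+p_{11.\bar z}+p_{10.\bar z}
\end{array}\right\}. \tag{14}$$

These are Eq. (16) of [Balke and Pearl, 1994] and the upper bound that follows it, with each row here supplying two consecutive rows there. The proof of the main theorem is complete.

## 5 APPLICATION TO LIABILITY

Balke and Pearl also consider a plaintiff observed with $Z=D=Y=1$, where $p_{11.1}>0$. They bound the probability that he would still have had $Y=1$ without the assignment, and the probability that he would have had it without the treatment. These are $A/p_{11.1}$ and $B/p_{11.1}$, where

$$A=P(D_1=1,\,Y_1=1,\,Y_{D_0}=1)=c+x_{11},\qquad B=P(D_1=1,\,Y_1=1,\,Y_0=1)=c+w.$$

Here $c=P(\text{complier},\,Y_0=Y_1=1)$, and $w\in[0,x_{11}]$ is the part of $x_{11}$ given the free response $Y_0=1$.

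Write $\delta=\delta_1$ and $k=p_{11.1}-p_{00.0}$. The entry $c$ determines the complier table, whose four entries are nonnegative exactly when the Fréchet inequalities hold:

$$\max\{0,\ k-x_{11}+x_{00}\}\ \le\ c\ \le\ \min\{p_{11.1}-x_{11},\ p_{10.0}-x_{10}\}.$$

The balance equation may be written in either of the forms

$$x_{11}-x_{10}=\delta+x_{00}-x_{01},\qquad x_{11}-x_{00}=\delta+x_{10}-x_{01}.$$

In each form the two sides involve different variables, so their common value ranges over the intersection of two intervals. The largest values are thus $\min\{m_{11},\,\delta+m_{00}\}$ and $\min\{m_{11},\,\delta+m_{10}\}$, respectively. Hence

$$\max A=\max B=\min\{p_{11.1},\ p_{10.0}+m_{11},\ p_{10.0}+\delta+m_{00}\},$$

$$\min B=\max\{0,\ k-m_{11},\ k-\delta-m_{10}\}.$$

For fixed $x$, the least value of $A$ is $\max\{x_{11},\,k+x_{00}\}$. Eq. (4) forces $t_d\ge\max\{0,\delta_d\}$, and so $x_{dd}\ge\max\{0,\,\delta_d-m_{\bar dd}\}$. Equality holds for both $d$ if we take the balanced totals $t_d=\max\{0,\delta_d\}$ and fill the cell $x_{\bar dd}$ first. This respects the upper limits in Eq. (4), because these totals are no larger than those of any fitting population. Hence

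$$\min A=\max\{0,\ \delta-m_{01},\ k,\ k-\delta-m_{10}\}.$$

By Eq. (2),

$$\begin{aligned}
p_{10.0}+\delta+m_{00}&=\min\{p_{+1.1},\ \ 1-p_{00.0}-p_{10.1}\},\\
k-\delta-m_{10}&=\max\{-p_{01.1},\ \ p_{10.0}-p_{01.1}-p_{10.1}\},\\
\delta-m_{01}&=\max\{k-p_{10.0},\ \ p_{11.0}-p_{00.1}-p_{10.1}\}.
\end{aligned}$$

The first terms in these braces are superseded by $p_{11.1}$, $0$ and $k$, respectively. The value $p_{11.1}$ for $m_{11}$ is likewise superseded by $p_{11.1}$ in the upper bound and by $0$ in the lower. What remains are the published bounds, each of them tight:

$$\begin{aligned}
A&\ \ge\ \max\{0,\ \ p_{11.1}-p_{00.0},\ \ p_{11.0}-p_{00.1}-p_{10.1},\ \ p_{10.0}-p_{01.1}-p_{10.1}\},\\
B&\ \ge\ \max\{0,\ \ p_{11.1}-p_{00.0}-p_{11.0},\ \ p_{10.0}-p_{01.1}-p_{10.1}\},\\
A,\,B&\ \le\ \min\{p_{11.1},\ \ p_{10.0}+p_{11.0},\ \ 1-p_{00.0}-p_{10.1}\}.
\end{aligned}$$

The reduction also explains the narrow bounds in the PeptAid example of Balke and Pearl. There $(m_{00},m_{10},m_{01},m_{11})=(0.02,\,0.04,\,0.17,\,0.14)$ and $\delta=-0.05$, so $T_0=0.06$ and $T_1=0.01$. At most 7% of the population can be stayers. Eq. (8) gives $0.67\le P(Y_0=1)\le0.68$ and $0.45\le P(Y_1=1)\le0.52$, and hence their interval $-0.23\le\mathrm{ACE}\le-0.15$.

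## 6 CONCLUSION

This paper has derived the Balke–Pearl bounds, with their tightness, from the fact that a table can be filled in whenever its nonnegative row and column sums have the same total. That fact disposes of the compliers and defiers and leaves four bounded variables tied by one equation. The equation makes the two kinds of stayers increase together, which is why the bounds for the two treatments can be attained simultaneously.

The argument relies on there being exactly two arms, so that a subject who is not a stayer shows each response once. For more arms, the treatments of [Richardson and Robins, 2024] and [Song et al., 2024] remain the more general ones.
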